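# ON THE POLYNOMIAL SOLVABILITY OF $P_*$ COMPLEMENTARITY PROBLEMS WITH BLOCKWISE MONOTONE NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

Polynomial bounds for complementarity problems come mainly from two sources. Interior-point methods allow a nonmonotone $P_*$-function, but need it to be affine or to satisfy a scaled Lipschitz condition. Cutting-plane methods need no smoothness, but rely on monotonicity or a Minty-type condition. We prove polynomial solvability for a class that contains both the linear $P_*$ problems and the continuous monotone problems. It consists of the functions $f(x)=Mx+g(x)$, where $M$ is a given Cartesian $P_*(\tau)$-matrix and $g$ acts on each block of variables as an arbitrary continuous monotone map, known only through its values. Given bounds on the norm of some solution and on the size of $g$, a randomized algorithm finds a point within $\varepsilon$ of an exact solution of an $\varepsilon$-perturbed problem. The number of evaluations and real arithmetic operations is polynomial, of large degree, in the dimension, in $\tau$, and in the logarithms of $1/\varepsilon$ and of the data bounds. Neither smoothness nor strict feasibility is assumed. The method extends to variational inequalities over products of convex bodies. For a $P_0$-matrix and one-dimensional blocks, we also reduce the approximate solution of the regularized problem on a box to polynomially many $P$-matrix linear complementarity problems.

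## 1. Introduction.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e$ is the all-ones vector, $x\circ y$ is the componentwise product, and $[t]_+=\max\{t,0\}$. We fix a partition of the $n$ coordinates into blocks of sizes $n_1,\dots,n_m$. The subscript $\nu$ refers to a block and the subscript $i$ to a coordinate.

For a continuous map $f:R^n\to R^n$, the complementarity problem CP($f$) asks for $x$ with
$$x\ge 0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .$$
For a closed convex set $C$, the variational inequality VI($C,f$) asks for $x\in C$ with $f(x)^T(w-x)\ge0$ for all $w\in C$.

Zhao and Li (2001) combined the interior-point homotopy with Tikhonov regularization. After a rescaling, each point of their trajectory solves a system
$$x\ge0,\qquad y=f(x)+\mu x+b\ge0,\qquad x\circ y=a, \tag{1}$$
with $\mu>0$ and $a>0$. The choice $a=b=0$ gives the Tikhonov trajectory. They proved that, for a continuous $P_*$-function and suitably coupled parameters, these trajectories stay bounded exactly when CP($f$) is solvable. Thus continuity and solvability suffice for the qualitative theory. They also raised the issue of polynomial complexity, for which the known results need much more, typically one of the following conditions.

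CONDITION 1.1. $f$ is a $P_*$-function that is affine, or is differentiable and satisfies a scaled Lipschitz condition or a variant of it.

CONDITION 1.2. $f$ is monotone.

Under Condition 1.1 one uses interior-point methods. The affine case is due to Kojima et al. (1991), and Luo and Xiu (2009) extended it to Cartesian $P_*$ problems over symmetric cones. For recent work on the affine case, see E.-Nagy and Végh (2026) and Ma et al. (2026). For nonlinear maps, see Jansen et al. (1997) and Peng et al. (2001). The algorithm of Zhao and Li (2006) follows the regularized trajectory itself.

Under Condition 1.2 the ellipsoid method applies, with no smoothness (Lüthi 1985, Nemirovski et al. 2010). Anagnostides et al. (2025) extended this approach to Lipschitz maps satisfying the Minty condition.

Each approach uses something that the other does without. Newton steps along a path need control of the derivative. A cutting plane needs the inequality $f(x)^T(x-x^*)\ge0$, which fails for $P_*$-functions. This leads to the following question: *Does polynomial solvability survive when a nonmonotone $P_*$ coupling and arbitrary monotone nonlinearities occur in the same problem?* We study it under the next condition.

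CONDITION 1.3. $f(x)=Mx+g(x)$, where

(a) $M$ is a Cartesian $P_*(\tau)$-matrix, that is, $\tau\ge0$ and
$$\sum_\nu[-x_\nu^T(Mx)_\nu]_+\le(1+\tau)\sum_\nu[x_\nu^T(Mx)_\nu]_+\quad\text{for all }x\in R^n;$$

(b) $g(x)=(g_1(x_1),\dots,g_m(x_m))$, and each $g_\nu:R^{n_\nu}\to R^{n_\nu}$ is continuous and monotone.

With one block and $M=0$ we obtain every continuous monotone map. With $n$ blocks and constant $g$ we obtain every affine $P_*$-function. The function $t\mapsto(1+\tau)[t]_+-[-t]_+$ is nondecreasing and subadditive, so every $f$ satisfying Condition 1.3 is a $P_*$-function in the sense of Zhao and Li. Maps of the form $Mx+g(x)$ with one-dimensional blocks are classical in the theory of nonlinear networks (Sandberg and Willson 1969).

We answer the question affirmatively. The results are as follows.

(r$_1$) Under Condition 1.3, suppose that bounds are given for the norm of some solution and for $g$ on a corresponding box. Then any point of the trajectories (1) can be computed within $\varepsilon$, by a randomized algorithm, at a cost polynomial in $n$, $\tau$, and the logarithms of $1/\varepsilon$ and of the data. This yields an approximate solution of CP($f$), even if there is no strictly feasible point (Theorem 5.2 and Corollary 5.1).

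(r$_2$) The corresponding bound holds for regularized variational inequalities over products of convex bodies given by separation oracles (Theorem 5.1). It also holds for blockwise maximal monotone operators given by their resolvents (Theorem 4.1).

(r$_3$) If the blocks are one-dimensional and $M$ is only a $P_0$-matrix, the regularized problem on a box can be solved within $\varepsilon$ through polynomially many $P$-matrix linear complementarity problems (Theorem 6.1).

To our knowledge, no polynomial bound was known under Condition 1.3. We do not claim one for all nonlinear $P_*$-functions, nor for the particular Newton scheme outlined by Zhao and Li. Our exponents are large, so the results classify the problem and are not meant as a practical method.

The proof of (r$_1$) uses neither a barrier nor cuts for the full problem. Both parts of Condition 1.3 depend only on the indefinite forms $x_\nu^Ty_\nu$. We may therefore apply any linear change of the pair $(x_\nu,y_\nu)$ that preserves this form. In the current coordinates we smooth the monotone part, regularize it, and solve the result to low accuracy. The error need not be small. However, the $P_*$ inequality forces it to be nearly null for every one of the forms, and the smoothed Jacobian then identifies a subspace near which it lies. A form-preserving change of coordinates contracts the error and halves its bound.

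Alternating a crude solver with a rescaling is familiar from linear programming (Chubanov 2015). Gaussian smoothing is also standard (Nesterov and Spokoiny 2017). Result (r$_3$) is a complementarity analogue of the theorem of Hochbaum and Shanthikumar (1990) on separable convex optimization. Its proof adapts the reweighting method of Clarkson (1995), which Gärtner et al. (2008) applied to generalized linear complementarity problems.

Section 2 collects known tools. Section 3 introduces the coordinate systems and a basic inequality. The algorithm is analyzed in §4 and applied to complementarity problems in §5. Section 6 treats $P_0$-matrices, and §7 concludes.

## 2. Preliminaries.

An *operation* is a real arithmetic operation, a comparison, a square root, the drawing of a standard normal number, or a call to one of the stated oracles. The matrix $M$, the constant $\tau$, and the bounds named in each theorem are part of the input. We write
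$$k=1+\tau .$$

LEMMA 2.1 (KIRSZBRAUN 1934). *A nonexpansive map from a subset of $R^d$ into $R^d$ has a nonexpansive extension to $R^d$.*

LEMMA 2.2 (NEMIROVSKI ET AL. 2010). *Let $C\subset R^n$ be a compact convex set, given by a separation oracle, that contains a ball of radius $\rho_0$ and lies in $\{x:\|x\|\le\rho\}$. Let $h$ be continuous and monotone on $C$, given by an evaluation oracle, with $\|h\|\le V$. For any $\delta>0$, a point $x\in C$ with*
$$\max_{w\in C}h(w)^T(x-w)\le\delta$$
*can be found in a number of operations polynomial in $n$ and $\log(2+\rho+1/\rho_0+V+1/\delta)$.*

A map $N=(N_1,\dots,N_m)$ is called *blockwise nonexpansive* if each $N_\nu$ depends only on block $\nu$ and is nonexpansive.

LEMMA 2.3. *Let $N:R^n\to R^n$ be blockwise nonexpansive, let $\sigma>0$, and put $\bar N(p)=\mathbb E\,N(p+\sigma\zeta)$, where $\zeta$ is a standard normal vector.*

(a) *$\bar N$ is smooth and blockwise nonexpansive. Its Jacobian is block diagonal, with blocks*
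$$\sigma^{-1}\,\mathbb E\big[(N_\nu(p_\nu+\sigma\zeta_\nu)-N_\nu(p_\nu))\zeta_\nu^T\big].\tag{2}$$

(b) *$\|\bar N'(p)-\bar N'(p')\|\le\|p-p'\|/\sigma$ for all $p,p'$.*

(c) *$\|\bar N_\nu(p_\nu)-N_\nu(p'_\nu)\|^2\le\|p_\nu-p'_\nu\|^2+n_\nu\sigma^2$ for all $p,p'$ and $\nu$.*

PROOF. Averaging preserves nonexpansiveness, and differentiating the Gaussian density gives (2). The Jacobian $N'$ exists almost everywhere and has norm at most 1. For unit vectors $u,v,h$, the derivative of $u^T\bar N'(p)v$ along $h$ equals
$$\sigma^{-1}\mathbb E[(u^TN'(p+\sigma\zeta)v)\,\zeta^Th],$$
whose absolute value is at most $1/\sigma$. This proves (b). By Jensen's inequality, the left side of (c) is at most $\mathbb E\|p_\nu+\sigma\zeta_\nu-p'_\nu\|^2$, which equals the right side. $\square$

## 3. Frames and a basic inequality.

Let $T=T_1\times\dots\times T_m$, where each $T_\nu$ is a maximal monotone operator on $R^{n_\nu}$. Let $M$ satisfy Condition 1.3(a), and let $\mu>0$. We consider the inclusion
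$$0\in Mx+\mu x+T(x).\tag{3}$$
In the space of pairs $z=(x,y)$ define
$$\Gamma=\{(x,y):y\in\mu x+T(x)\},\qquad \mathcal L=\{(x,-Mx):x\in R^n\}.$$
Then $x^*$ solves (3) if and only if $z^*=(x^*,-Mx^*)$ belongs to $\Gamma$. Put $Q_\nu(z)=x_\nu^Ty_\nu$ and $Q=\sum_\nu Q_\nu$.

DEFINITION 3.1. A *frame* is a linear bijection $\Phi:(x,y)\mapsto(p,s)$ of $R^n\times R^n$ such that $(p_\nu,s_\nu)$ depends only on $(x_\nu,y_\nu)$ and
$$Q_\nu(x,y)=\|p_\nu\|^2-\|s_\nu\|^2\quad\text{for every }\nu .$$

An example is the transformation $\Phi_0(x,y)=\frac12(x+y,\,x-y)$ of Minty (1962). For a vector $(p,s)$ written in a frame, $Q_\nu(p,s)$ will mean $\|p_\nu\|^2-\|s_\nu\|^2$.

We access $T$ as follows. A *resolvent call of size $l$* receives a vector $v$ and a block diagonal matrix $E$, not necessarily symmetric, such that
$$\|v\|\le2^l,\qquad\|E\|\le2^l,\qquad x^TEx\ge2^{-l}\|x\|^2\ \text{ for all }x.$$
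It returns a point within $2^{-l}$ of $(E+T)^{-1}(v)$. This is a monotone problem that does not involve $M$.

LEMMA 3.1. *For every frame $\Phi$, the set $\Phi(\Gamma)$ is the graph $\{(p,N(p)):p\in R^n\}$ of a blockwise nonexpansive map $N$. Suppose that $\|\Phi\|,\|\Phi^{-1}\|\le D$. Then $N(p)$ and $\Phi^{-1}(p,N(p))$ can be computed within $\delta$ by $O(n^3)$ arithmetic operations and one resolvent call of size $O(\log(2+D+\mu+\|p\|+1/\delta))$.*

PROOF. Monotonicity of the $\nu$th factor of $\Gamma$ says that $s_\nu$ is a nonexpansive function of $p_\nu$ on this factor. By Lemma 2.1 the function extends to $R^{n_\nu}$. The graph of the extension corresponds to a monotone set, so by maximality it adds no points.

If $\Phi z=(0,s)$, then
$$Q(z)=-\|\Phi z\|^2\le-\|z\|^2/D^2.$$
Hence the $n$-dimensional subspace $\{p=0\}$ contains no nonzero vector $(0,y)$. It therefore has the form $\{(x,-Ex)\}$ with $E$ block diagonal, and
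$$x^TEx\ge(\|x\|^2+\|Ex\|^2)/D^2 .$$
In particular $\|E\|\le D^2$.

Let $(x^0,y^0)=\Phi^{-1}(p,0)$ and $v=y^0+Ex^0$, so that $\|v\|\le2D^3\|p\|$. The point of $\Gamma$ with first frame coordinate $p$ is $(x,v-Ex)$, where $x=(E+\mu I+T)^{-1}(v)$. An error in $x$ is magnified at most $2D^3$ times in either output. $\square$

The next lemma is the only place where Condition 1.3(a) is used directly. Its constants do not depend on the frame.

LEMMA 3.2. *Let $\Phi$ be a frame, and let $W$ be an $n\times2n$ matrix with orthonormal rows and kernel $\Phi(\mathcal L)$. Suppose that $d=(p,s)$ satisfies $Q_\nu(d)\ge A_\nu-B_\nu$ with $A_\nu,B_\nu\ge0$ for all $\nu$. Then*
$$\sum_\nu A_\nu\le k\sum_\nu B_\nu+2k\|Wd\|\,\|d\|.\tag{4}$$

PROOF. The function $\psi(t)=[t]_+-k[-t]_+$ is nondecreasing and $k$-Lipschitz. Thus $\psi(Q_\nu(d))\ge A_\nu-kB_\nu$. Let $u=d-W^TWd$ be the orthogonal projection of $d$ onto $\Phi(\mathcal L)$. Condition 1.3(a) says that $\sum_\nu\psi(Q_\nu(u))\le0$. By the Cauchy–Schwarz inequality,
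$$\sum_\nu|Q_\nu(d)-Q_\nu(u)|\le\|d-u\|\,\|d+u\|\le2\|Wd\|\,\|d\|.$$
Together these facts give (4). $\square$

Apply the lemma to the difference of two points of $\Gamma\cap\mathcal L$, with $A_\nu=\mu\|x_\nu-x'_\nu\|^2$ and $B_\nu=0$. It shows that (3) has at most one solution.

We now describe the changes of frame.

LEMMA 3.3. *Let $K$ be block diagonal with $\|K\|\le1-\lambda$, where $0<\lambda<1$. By Cholesky factorization, choose block diagonal matrices $U_1,U_2$ with*
$$U_1^TU_1=(I-K^TK)^{-1},\qquad U_2^TU_2=(I-KK^T)^{-1},$$
*and put*
$$\Psi_K(p,s)=\big(U_1(p-K^Ts),\ U_2(s-Kp)\big).$$
*Then $\Psi_K\Phi$ is a frame whenever $\Phi$ is. Moreover, $\|U_1\|,\|U_2\|\le\lambda^{-1/2}$ and $\|\Psi_K\|=\|\Psi_K^{-1}\|\le2\lambda^{-1/2}$.*

PROOF. A singular value decomposition of each block of $K$ reduces the invariance of $Q_\nu$ to the scalar identity
$$\frac{(p-\kappa s)^2-(s-\kappa p)^2}{1-\kappa^2}=p^2-s^2 .$$
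The bounds on $U_1$, $U_2$ and $\Psi_K$ follow from $1-\|K\|^2\ge\lambda$. With $J=\mathrm{diag}(I,-I)$ we have $\Psi_K^TJ\Psi_K=J$, so $\Psi_K^{-1}=J\Psi_K^TJ$ has the same norm as $\Psi_K$. $\square$

## 4. The algorithm and its complexity.

Assume that (3) has a solution $x^*$. The algorithm proceeds in phases. It maintains a frame $\Phi$, a center $c\in R^{2n}$ and a radius $R$ such that
$$\|\Phi(c-z^*)\|\le R.\tag{5}$$
The following constants are the same in every phase:
$$\lambda=\frac1{10^4k^2},\quad \sigma=\frac{\lambda^2}{2000k^2n},\quad\alpha=n\sigma^2,\quad G=\frac{3k}{\alpha},\quad t=\frac{\sigma}{8G^2},\quad\beta=\frac t{12}.\tag{6}$$
They satisfy $\alpha\le10^{-3}$, $t\le\alpha/2$, $2Gt\le1$ and $\beta\le\min\{\lambda,\alpha/2,1/(2G)\}$.

Within a phase we use the normalized coordinates $(p,s)=\Phi(z-c)/R$. In them, $\Gamma$ is again the graph of a blockwise nonexpansive map, still denoted by $N$. The set $\mathcal L$ becomes $\{(p,s):W(p,s)=r\}$, with $W$ as in Lemma 3.2 and $r=-W\Phi c/R$. The point $z^*$ becomes a pair $(p^*,s^*)$ with
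$$s^*=N(p^*),\qquad W(p^*,s^*)=r,\qquad\|(p^*,s^*)\|\le1 .$$
Let $\bar N$ be the smoothing of $N$ from Lemma 2.3, and define the regularized residual
$$F(p)=W\big(p,(1-\alpha)\bar N(p)\big)-r .$$
An *estimate at $p$* consists of a vector $\hat s$ and a block diagonal matrix $\hat\Delta$. It is *accurate* if
$$\|\hat s-\bar N(p)\|\le\beta,\qquad\|\hat\Delta-\bar N'(p)\|\le\beta .$$

ALGORITHM 4.1. The input includes a bound $\rho\ge\|x^*\|$ and an accuracy $\varepsilon>0$.

(a) Set $\Phi=\Phi_0$, $c=0$ and $R=(1+\|M\|)\rho$.

(b) If $R\le\varepsilon\sqrt\mu/2$, compute within $\varepsilon/2$ the point of $\Gamma$ that has the same first frame coordinate as $c$. Return its $x$-part and stop. Otherwise begin a phase with $p=0$.

(c) Obtain an estimate $(\hat s,\hat\Delta)$ at $p$, and form
$$\hat F=W(p,(1-\alpha)\hat s)-r,\qquad \hat J=W\begin{pmatrix}I\\(1-\alpha)\hat\Delta\end{pmatrix}.$$
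If $\|\hat F\|>\alpha/2$, replace $p$ by $p-t\hat J^{-1}\hat F/\|\hat F\|$ and repeat (c).

(d) Put $K=(1-2\lambda)\hat\Delta$. Replace $(c,\Phi,R)$ by
$$\big(c+R\,\Phi^{-1}(p,\hat s),\ \ \Psi_K\Phi,\ \ R/2\big)$$
and go to (b).

Step (c) is a damped Newton method. We first bound its length.

LEMMA 4.1. *Suppose that (5) holds at the start of a phase and that the estimates are accurate. Then Step (c) is well defined and makes at most $8/t$ moves. All its iterates satisfy $\|p\|\le16G$, and the last one satisfies $\|F(p)\|\le\alpha$.*

PROOF. For $h\in R^n$, let $d=(h,(1-\alpha)\bar N'(p)h)$. Then
$$Q_\nu(d)\ge\alpha\|h_\nu\|^2,\qquad\|d\|\le\sqrt2\|h\|,\qquad Wd=F'(p)h.$$
Lemma 3.2 gives $\|F'(p)^{-1}\|\le G$. Since $\|\hat J-F'(p)\|\le\beta\le1/(2G)$, we have $\|\hat J^{-1}\|\le2G$.

A move $h$ thus has $\|h\|\le2Gt\le1$. Since $\|\hat F\|>t$, it also satisfies $\|\hat F+\hat Jh\|=\|\hat F\|-t$. By Lemma 2.3(b),
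$$\|F(p+h)\|\le\|F(p)\|-t+2\beta+\beta\|h\|+\frac{\|h\|^2}{2\sigma}\le\|F(p)\|-\frac t2 .$$
Lemma 2.3(c) gives $\|\bar N(0)\|\le1+\sqrt{1+\alpha}\le3$, so $\|F(0)\|\le4$. This bounds the number of moves and their total length. At termination, $\|F(p)\|\le\alpha/2+\beta\le\alpha$. $\square$

The point found in Step (c) may be farther from the solution than the old center was. The next result, which is the main step of the paper, shows that it is closer in the new frame.

PROPOSITION 4.1. *Under the assumptions of Lemma 4.1, the matrix in Step (d) satisfies $\|K\|\le1-\lambda$, and (5) holds again after Step (d).*

PROOF. Let $p$ be the last iterate of Step (c), and put
$$\xi=p-p^*,\qquad\eta=\bar N(p)-s^*,\qquad d=(\xi,\eta),\qquad\Delta=\bar N'(p).$$
By Lemma 2.3(c),
$$\|\eta_\nu\|^2\le\|\xi_\nu\|^2+n_\nu\sigma^2\quad\text{for all }\nu .\tag{7}$$
Note that $\sum_\nu n_\nu\sigma^2=\alpha$.

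We first bound $d$. The vector $d^0=(\xi,(1-\alpha)\eta)$ satisfies $Wd^0=F(p)+\alpha W(0,s^*)$, and hence $\|Wd^0\|\le2\alpha$. By (7),
$$Q_\nu(d^0)\ge\alpha\|\xi_\nu\|^2-n_\nu\sigma^2.$$
Lemma 3.2 and $\|d^0\|\le\|d\|$ give $\|\xi\|^2\le k+4k\|d\|$. Consequently
$$\|d\|^2\le2\|\xi\|^2+\alpha\le3k+8k\|d\|.$$
It follows that
$$\|d\|\le9k,\qquad \|Wd\|\le\|Wd^0\|+\alpha\|\eta\|\le11k\alpha .\tag{8}$$

Next we show that $p$ nearly minimizes the function
$$\chi(w)=\|w-p^*\|^2-\|\bar N(w)-s^*\|^2+\alpha,\qquad w\in R^n .$$
By Lemma 2.3(c), $\chi\ge0$ everywhere. Apply Lemma 3.2 to $d$ with $B_\nu=n_\nu\sigma^2$ and $A_\nu=Q_\nu(d)+B_\nu$, which is nonnegative by (7). Using (8), we obtain
$$\chi(p)=\sum_\nu A_\nu\le k\alpha+2k\cdot11k\alpha\cdot9k\le200k^3\alpha.\tag{9}$$

The gradient of $\chi$ at $p$ must therefore be small. Indeed, Lemma 2.3(b) and $\|\eta\|\le9k$ give
$$\|\bar N(p+h)-s^*\|^2\ge\|\eta\|^2+2\eta^T\Delta h-9k\|h\|^2/\sigma .$$
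Thus, for every $h$,
$$0\le\chi(p+h)\le\chi(p)+2h^T(\xi-\Delta^T\eta)+10k\|h\|^2/\sigma .$$
Take $h=-\sigma(\xi-\Delta^T\eta)/(10k)$. By (9) and (6),
$$\|\xi-\Delta^T\eta\|^2\le\frac{10k}{\sigma}\chi(p)\le2000k^4n\sigma=k^2\lambda^2.\tag{10}$$

We now pass to the new frame. From $\|\Delta\|\le1$ and $\|\hat\Delta-\Delta\|\le\lambda$ we get
$$\|K\|\le(1-2\lambda)(1+\lambda)\le1-\lambda,\qquad\|K-\Delta\|\le3\lambda .$$
By (8) and (10), $\|\xi-K^T\eta\|\le28k\lambda$. Write $\Psi_Kd=(\xi',\eta')$. Lemma 3.3 yields
$$\|\xi'\|^2\le784k^2\lambda=0.0784 .$$
The form $Q$ is preserved, and $Q(d)\ge-\alpha$ by (7). Hence
$$\|\Psi_Kd\|^2=2\|\xi'\|^2-Q(d)\le0.1568+\alpha\le0.16 .$$
Replacing $\bar N(p)$ by $\hat s$ changes $\Psi_Kd$ by at most $2\beta\lambda^{-1/2}\le2\sqrt\lambda\le0.02$. Therefore
$$\big\|\Psi_K\big((p,\hat s)-(p^*,s^*)\big)\big\|\le0.42<\tfrac12 .$$
Multiplying by $R$ gives (5) for the new center, frame and radius. $\square$

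It remains to produce the estimates and to count the operations.

THEOREM 4.1. *Let $M$ be a Cartesian $P_*(\tau)$-matrix, and let $T$ be a product of maximal monotone operators on the blocks. Suppose that (3) has a solution $x^*$ with $\|x^*\|\le\rho$. Put*
$$\Lambda=\log(2+\|M\|+\rho+\mu+1/\mu+1/\varepsilon).$$
*Algorithm 4.1 can be implemented so that, with probability at least $3/4$, it returns a point within $\varepsilon$ of $x^*$ after $O(\Lambda)$ phases of $O(n^3k^{32})$ Newton steps each. In that event, the total number of operations and the sizes of all resolvent calls are bounded by a polynomial in $n$, $\tau$ and $\Lambda$.*

PROOF. Inequality (5) holds initially. The stopping rule fixes the number $H=O(\Lambda)$ of phases in advance. Suppose first that all estimates are accurate. Then (5) persists by Proposition 4.1, and Lemma 4.1 bounds the moves in each phase by $8/t=O(n^3k^{32})$.

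Let $z=(x,y)\in\Gamma$ be the point specified in the final Step (b). The first frame coordinate of $z-z^*$ has norm at most $R$. Both points lie on the graph of $\mu I+T$, so
$$\mu\|x-x^*\|^2\le Q(z-z^*)\le R^2\le\mu\varepsilon^2/4 .$$
Hence the output is within $\varepsilon$ of $x^*$.

To obtain the estimates, put
$$\omega=\frac1{4(H+1)(8/t+1)},\qquad S=\Big\lceil\frac{32n^2}{\beta^2\omega}\Big\rceil,\qquad Z=\sqrt{2nS/\omega}.$$
For each estimate draw $S$ fresh standard normal vectors. Replace the expectations defining $\bar N(p)$ and (2) by sample means.

One sample of $N(p+\sigma\zeta)$ has total variance at most $n\sigma^2\le1$. One sample of the block diagonal matrix in (2) has mean squared Frobenius norm at most $\mathbb E\|\zeta\|^4\le3n^2$. By Chebyshev's inequality, both sample means are within $\beta/2$ of their expectations, except with probability $16n^2/(S\beta^2)\le\omega/2$. By Markov's inequality, all $S$ vectors have norm at most $Z$, except with probability $\omega/2$.

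Compute each required value of $N$ within $\beta\sigma/(4Z)$. Outside the two exceptional events, this adds at most $\beta/2$ to either error, so the estimate is accurate. These probability bounds hold conditionally on the past. As long as no exceptional event occurs, at most $H(8/t+1)$ estimates are requested. Thus none occurs with probability at least $3/4$.

In that case Lemma 3.3 shows that every frame and its inverse have norm at most $D=2(200k)^H$. The normalized arguments of $N$ have norm at most $16G+Z$. By (5), $\|\Phi c\|\le D(1+\|M\|)\rho+R$. In every phase, $\varepsilon\sqrt\mu/2<R\le(1+\|M\|)\rho$. Lemma 3.1 therefore supplies each value of $N$, and the final point, by one resolvent call of polynomial size. All remaining work is linear algebra on matrices of order at most $2n$. $\square$

## 5. Polynomial solvability of complementarity problems.

We now replace the resolvent calls by evaluations of $g$.

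THEOREM 5.1. *Let $M$ be a Cartesian $P_*(\tau)$-matrix. Let $C=C_1\times\dots\times C_m$ be a compact convex set, given by a separation oracle, that contains a ball of radius $\rho_0$ and lies in $\{x:\|x\|\le\rho\}$. Let each $g_\nu$ be continuous and monotone on $C_\nu$, and let $g$ be given by an evaluation oracle, with $\|g\|\le V$ on $C$. For $\mu>0$, the problem* VI($C,M+\mu I+g$) *has a unique solution. With probability at least $3/4$, it can be computed within $\varepsilon$ in a number of operations polynomial in $n$, $\tau$ and*
$$\log(2+\|M\|+\rho+1/\rho_0+V+\mu+1/\mu+1/\varepsilon).$$

PROOF. A solution exists because $C$ is compact and convex and the map is continuous. Let $T_\nu$ be the sum of $g_\nu$ and the normal cone operator of $C_\nu$. This operator is maximal monotone (Rockafellar 1970). The problem is then (3), so the solution is unique and Theorem 4.1 applies.

A resolvent call of size $l$ asks for the solution $\bar x$ of VI($C,h$), where $h(x)=g(x)+Ex-v$. This map is strongly monotone with modulus $2^{-l}$, and $\|h\|\le V+2^l(\rho+1)$ on $C$. Let $x$ be given by Lemma 2.2 with $\delta=2^{-3l}/4$, and put $w=(x+\bar x)/2$. Then
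$$\delta\ge h(w)^T(w-\bar x)\ge(h(w)-h(\bar x))^T(w-\bar x)\ge2^{-l}\|x-\bar x\|^2/4 .$$
Thus $\|x-\bar x\|\le2^{-l}$, and the call is answered at polynomial cost. $\square$

We return to CP($f$). For a continuous $P_0$-function, System (1) has exactly one solution when $a>0$ (Zhao and Li 2001, Theorem 4.2). The same is true when $a=0$ (see §5 of that paper and the references there). To confine this solution to a box, we need an explicit form of the boundedness results of Zhao and Li (2001, Theorems 5.1 and 5.4). The proof follows their comparison with a solution of CP($f$).

LEMMA 5.1. *Let Condition 1.3 hold, let $u$ solve* CP($f$)*, and let $(x,y)$ solve (1) with $a\ge0$. Then*
$$\|x\|\le\sqrt k\,\Big(\|u\|+\|b\|/\mu+\sqrt{e^Ta/\mu}\Big).$$

PROOF. Put $b'=b/\mu$. For every $i$ we have $(x_i-u_i)(y_i-f_i(u))\le a_i$. Since $f(x)=y-\mu(x+b')$ and $g_\nu$ is monotone,
$$\begin{aligned}-(x-u)_\nu^T(M(x-u))_\nu&\ge\mu(x+b')_\nu^T(x-u)_\nu-e^Ta_\nu\\&=\mu\big\|x_\nu-\tfrac12(u-b')_\nu\big\|^2-\tfrac\mu4\|(u+b')_\nu\|^2-e^Ta_\nu .\end{aligned}$$
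Apply Lemma 3.2 to $d=\Phi_0(x-u,-M(x-u))$, for which $Wd=0$. It gives
$$\|x-\tfrac12(u-b')\|^2\le k\big(\tfrac14\|u+b'\|^2+e^Ta/\mu\big),$$
and the assertion follows. $\square$

THEOREM 5.2. *Let Condition 1.3 hold, with $g$ given by an evaluation oracle. Suppose that* CP($f$) *has a solution of norm at most $r_0$, where $r_0\ge1$. Let $\mu>0$, $b\in R^n$, and either $a=0$ or $a>0$. Put*
$$\rho=\sqrt k\,\Big(r_0+\|b\|/\mu+\sqrt{e^Ta/\mu}\Big),$$
*and let $\|g\|\le V$ on $[0,2\rho]^n$. With probability at least $3/4$, the vector $x$ solving (1) can be computed within $\varepsilon$ in a number of operations polynomial in $n$, $\tau$ and*
$$\log(2+\|M\|+\rho+V+\mu+1/\mu+1/\varepsilon),$$
*and, when $a>0$, also in $\log(2+1/\min_ia_i)$.*

PROOF. Lemma 5.1 gives $\|x\|\le\rho$. If $a=0$, then $x$ solves the variational inequality of Theorem 5.1 with $C=[0,2\rho]^n$ and with $g+b$ in place of $g$.

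If $a>0$, then $y_i\le Y:=(\|M\|+\mu)\rho+V+\|b\|$. Hence $x_i\ge\ell:=\min_ja_j/Y$ for all $i$, and in particular $\ell\le\rho$. On $C=[\ell,2\rho]^n$ define
$$\tilde g(w)=g(w)+b-(a_1/w_1,\dots,a_n/w_n)^T .$$
This map is continuous and monotone on each block, and its norm is at most $V+\|b\|+\|a\|/\ell$. Since $x\in C$ and $Mx+\mu x+\tilde g(x)=0$, Theorem 5.1 applies again. Finally, $\|b\|\le\mu\rho$ and $\|a\|\le\mu\rho^2$, so all logarithms are bounded as stated. $\square$

COROLLARY 5.1. *Let Condition 1.3 hold, and suppose that* CP($f$) *has a solution of norm at most $r_0$, where $r_0\ge1$. Let $\|g\|\le V$ on $C=[0,2\sqrt k\,r_0]^n$, and let $0<\varepsilon\le1$. With probability at least $3/4$, and in a number of operations polynomial in $n$, $\tau$ and $\log(2+\|M\|+r_0+V+1/\varepsilon)$, one can find $\hat x\in C$ within $\varepsilon$ of an exact solution of* CP($f+q$) *for some vector $q$ with $\|q\|\le\varepsilon$. If in addition $g$ is $L$-Lipschitz on $C$, then*
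$$\|\min\{\hat x,f(\hat x)\}\|\le(2+\|M\|+L)\,\varepsilon .$$

PROOF. Apply Theorem 5.2 with $a=b=0$ and $\mu=\varepsilon/(\sqrt k\,r_0)$, and project the output onto $C$. The solution $x$ of (1) solves CP($f+q$) with $q=\mu x$, and $\|q\|\le\varepsilon$ by Lemma 5.1. Since $\min\{x,f(x)+q\}=0$, the residual at $\hat x$ is at most $\|\hat x-x\|+\|f(\hat x)-f(x)\|+\|q\|$. $\square$

Thus a Lipschitz constant, when there is one, enters the cost of reaching a prescribed residual only through its logarithm. The following example lies outside Conditions 1.1 and 1.2 and also violates the Minty condition.

EXAMPLE 5.1. Take three one-dimensional blocks and
$$M=\begin{pmatrix}1&0&3\\3&1&0\\0&3&1\end{pmatrix}.$$
This is a $P$-matrix, and hence a $P_*(\tau)$-matrix for some $\tau$ (Kojima et al. 1991). Two of its eigenvalues have real part $-1/2$, so no positive diagonal scaling makes it positive semidefinite.

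Let $\gamma$ be the Cantor function, extended by constants outside $[0,1]$, and put $g_i(x_i)=\gamma(x_i)-5/2$. Then $f$ is not locally Lipschitz. The only solution of CP($f$) is $x^*=e/2$, and near it $f(x)=M(x-x^*)$. Hence $f(x)^T(x-x^*)<0$ when $x-x^*$ is a small nonzero multiple of $(1,-1,0)^T$. Nevertheless Corollary 5.1 applies.

The same $\tau$ serves for three blocks of any common size, coupled by $(Mx)_\nu=x_\nu+3ww^Tx_{\nu-1}$, where $\|w\|=1$ and indices are taken modulo 3. Indeed, each block product is at least the corresponding scalar product formed from the numbers $w^Tx_\nu$.

## 6. A reduction for $P_0$-matrices.

In this section the blocks are one-dimensional, and $M$ is only assumed to have nonnegative principal minors. This setting includes the linear complementarity problem (LCP) with an arbitrary $P$-matrix. We show that the nonlinearity adds only a polynomial overhead to that problem.

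THEOREM 6.1. *Let $M$ be a $P_0$-matrix and $C=[0,\rho]^n$. Let each $g_i$ be continuous and nondecreasing on $[0,\rho]$ and given by an evaluation oracle. For $\mu,\varepsilon\in(0,1]$, put $\Lambda=\log(2+\|M\|+\rho+1/\mu+1/\varepsilon)$. A deterministic algorithm computes the unique solution of* VI($C,M+\mu I+g$) *within $\varepsilon$ by solving $O(n^2\Lambda)$ LCPs with $P$-matrices of order at most $10n^2$. The number of further operations is polynomial in $n$ and $\Lambda$.*

If the point of the Tikhonov trajectory with parameter $\mu$ lies in $C$, it is the solution in question.

The proof uses two lemmas. Put $A=M+\mu I$, which is a $P$-matrix. For any $g$ as in the theorem, $A+g$ is a continuous $P$-function on $C$. Hence VI($C,A+g$) has a unique solution, which we denote by $x[g]$.

LEMMA 6.1. *Let $d=x[g]-x[\tilde g]$. If $g_i$ and $\tilde g_i$ agree at some point of the closed interval with endpoints $x_i[g]$ and $x_i[\tilde g]$, then $d_i(Ad)_i\le0$.*

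PROOF. The two variational inequalities give
$$d_i(Ad)_i\le-d_i\big(g_i(x_i[g])-\tilde g_i(x_i[\tilde g])\big).$$
Comparing both function values with the common value shows that the right side is nonpositive. $\square$

LEMMA 6.2. *If the $g_i$ are piecewise linear with $l$ pieces in all, then $x[g]$ is obtained from one LCP with a $P$-matrix of order $2l$.*

PROOF. Let the $j$th piece of $g_i$ be $[c_{ij},c_{ij}+u_{ij}]$, with $u_{ij}>0$. Let $\delta_{ij}\ge\mu$ be the slope of $x_i\mapsto g_i(x_i)+\mu x_i$ there. Consider the variational inequality on the box $0\le\xi\le u$ for the affine map
$$(B\xi+q)_{ij}=(Mx)_i+g_i(c_{ij})+\mu c_{ij}+\delta_{ij}\xi_{ij},\qquad\text{where }x_i=\sum_j\xi_{ij}.$$
At a solution, the pieces of each coordinate are filled in order, because $g_i(x_i)+\mu x_i$ is continuous and strictly increasing. It follows that $x=x[g]$.

The matrix $B$ is a positive diagonal matrix plus a matrix formed by repeating rows and columns of $M$. Each principal minor of the latter is zero or a principal minor of $M$. Hence $B$ is a $P$-matrix.

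Now put $\xi=z-v$ and consider the LCP
$$0\le z\perp B\xi+q+v\ge0,\qquad 0\le v\perp u-\xi\ge0 .$$
Where a component of $v$ is positive, $\xi$ is at its upper bound and $B\xi+q$ is negative. Where it is zero, $\xi$ lies within its bounds and is complementary to $B\xi+q\ge0$. So a solution of the LCP solves the box problem.

To see that the LCP has a $P$-matrix, suppose that $z\circ(B\xi+v)\le0$ and $-v\circ\xi\le0$. If $\xi\neq0$, some index $j$ has $\xi_j(B\xi)_j>0$. Since $v_j\xi_j\ge0$, this gives $(\xi_j+v_j)(B\xi+v)_j>0$, a contradiction. Hence $\xi=0$, and then $z=v=0$. $\square$

PROOF OF THEOREM 6.1. Divide $[0,\rho]$ into $P$ intervals of length $h=\rho/P$, and call their endpoints *nodes*. Each coordinate has its own copy of the nodes. Let $g^h$ be the piecewise linear interpolant of $g$ at all nodes, and let $x^h=x[g^h]$.

Put $d=x^h-x[g]$. By Lemma 6.1, each $i$ satisfies $|d_i|\le h$ or $d_i(Ad)_i\le0$. Hence there is a diagonal matrix $\Theta$ with entries in $[0,1]$ such that
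$$\|(\Theta A+I-\Theta)d\|\le\sqrt n\,h.$$
The determinant of $\Theta A+I-\Theta$ is a convex combination of principal minors of $A$, the empty minor being 1. It is therefore at least $\mu^n$. The norm of this matrix is at most $2+\|M\|$. Thus
$$\|d\|\le\sqrt n\,h\,\big((2+\|M\|)/\mu\big)^n,$$
and $\|d\|\le\varepsilon$ for a suitable $P$ with $\log P=O(n\Lambda)$. It remains to find $x^h$ without listing all nodes.

Give every node weight 1, and repeat the following round, in which $\Omega$ is the current total weight.

1. In each coordinate declare $0$ and $\rho$ to be *knots*, and scan the other nodes in order. Declare a node a knot as soon as the weight scanned since the previous knot, including that of the node itself, exceeds $\Omega/(4n^2)$.
2. Let $\tilde g$ interpolate $g$ linearly between consecutive knots, and compute $x=x[\tilde g]$.
3. For each $i$ such that $x_i$ is not a knot, mark the nodes strictly between the two knots adjacent to $x_i$. If no node is marked, stop. Otherwise double the weights of the marked nodes and erase the marks.

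The interpolant $\tilde g$ has at most $4n^2+n\le5n^2$ pieces. By Lemma 6.2, a round needs one LCP of order at most $10n^2$. If no node is marked, then $\tilde g(x)=g^h(x)$, and so $x=x^h$.

Call a node of coordinate $i$ *critical* if its distance from $x_i^h$ is less than $h$. There are at most $2n$ critical nodes. We claim that every round that does not stop marks one of them. It suffices to find $i$ such that $x_i$ and $x_i^h$ lie in the same open interval between consecutive knots, and this interval contains a node.

If $x=x^h$, any coordinate with a marked node will do. Otherwise choose $i$ with $(x-x^h)_i(A(x-x^h))_i>0$. By Lemma 6.1, $\tilde g_i$ and $g_i^h$ agree nowhere on the closed interval between $x_i$ and $x_i^h$. So both points lie strictly between the same consecutive knots. A node lies between these knots, since otherwise the two interpolants would coincide there. This proves the claim.

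The marked nodes have total weight at most $\Omega/(4n)$. After $j$ rounds that do not stop, some critical node has weight at least $2^{j/(2n)}$. Hence
$$2^{j/(2n)}\le n(P+1)\exp\big(j/(4n)\big),$$
which gives $j\le11n\ln(n(P+1))=O(n^2\Lambda)$. After $j$ rounds, the weights in each coordinate form at most $2j+1$ constant runs. Their partial sums can therefore be computed, and the knots located by bisection, in polynomially many operations. The map $g$ is evaluated only at knots. $\square$

## 7. Conclusions.

Zhao and Li showed that continuity and solvability are enough for the regularized trajectory of a $P_*$ problem to lead to a solution. We have shown that, when the nonmonotone part of the problem is a given Cartesian $P_*(\tau)$-matrix, no further regularity is needed for a polynomial bound. Given bounds on a solution and on the data, an approximate solution can be found at a cost polynomial in the dimension, in $\tau$, and in the logarithms of the accuracy and of those bounds. This places linear $P_*$ problems and continuous monotone problems within one polynomially solvable class. For $P_0$-matrices with one-dimensional blocks, the regularized problem on a box is no harder, up to polynomial overhead, than the $P$-matrix LCP.

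Three questions remain open here: whether randomization can be avoided for large blocks, whether the exponents can be brought close to those of interior-point methods, and whether Theorem 6.1 has an analogue for blocks of arbitrary size.
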